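# ASPEN: ANNEALED SIMPLEX DESCENT IS AN ASYMPTOTICALLY OPTIMAL APPROXIMATION ALGORITHM FOR POTTS ENERGIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Max-$k$-cut and graph coloring ask for an assignment of $k$ labels to the vertices of a graph that leaves few edges monochromatic. A widely used heuristic replaces each label by a probability vector and descends the expected energy plus a regularizer. Recent work identifies the local minima of such relaxations with discrete local optima, but a discrete local optimum can be as poor as a random assignment. Strong worst-case guarantees have come instead from semidefinite programming. We show that descent on the probability vectors attains these guarantees by itself. Our method, ASPEN (Annealed Simplex descent for Potts ENergies), gradually lowers the weight of one explicit convex regularizer. On every $q$-colorable graph, every run leaves at most a fraction $k^{-1-(2-o(1))/(q-2)}$ of the edge weight monochromatic, uniformly over $3\le q\le k$ as $k\to\infty$. The method runs in polynomial time, does not need to know $q$, and tolerates graphs that are only approximately $q$-colorable. In particular, it attains the Frieze–Jerrum ratio $1-1/k+(2-o(1))\ln k/k^2$ for max-$k$-cut on all graphs. Under the Unique Games Conjecture, no polynomial-time algorithm improves the constant $2$, for any $q$.

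## 1 INTRODUCTION

**Discrete optimization.** Max-$k$-cut and graph coloring share one objective, the Potts energy, which measures the weight of edges whose endpoints receive the same label. Random labels leave a fraction $1/k$ of the weight monochromatic. An assignment that cannot be improved by relabeling one vertex does at least as well, but need not do better, even on a bipartite graph. An algorithm is therefore judged by how far below $1/k$ it gets when a good assignment exists.

**Semidefinite methods.** Frieze & Jerrum (1997) round a semidefinite program to obtain the ratio $1-1/k+(2+o(1))\ln k/k^2$ for max-$k$-cut. This is optimal under the Unique Games Conjecture (Khot et al., 2007), a proof of which was recently announced (OpenAI, 2026). Karger et al. (1998) use a related program to color $q$-colorable graphs of maximum degree $\Delta$ with $\tilde O(\Delta^{1-2/q})$ colors. Nakajima & Živný (2023) study the general problem of competing with the best $q$-cut while using $k\ge q$ labels. Their asymptotic ratios are $1-o(1/k)$ for fixed $q$, and $1-1/k+(2-o(1))\ln k/(qk)-O(1/q^2)$ when both parameters grow.

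**Continuous relaxations.** Many practical solvers keep only one probability vector per vertex. The idea goes back to mean-field annealing (Peterson & Söderberg, 1989) and underlies recent gradient-based methods (Ichikawa, 2024; Qiu et al., 2024; Shen et al., 2025). Our starting point is LEMON (Anonymous, 2026), which extends a binary result of Banerjee et al. (2026). It adds a concave *attractor* to the expected energy so that the continuous local minima are precisely the one-flip local minima. Its experiments also show that continuous search finds much better assignments than discrete corrections alone. Landscape equivalence cannot explain this, because both searches have the same possible endpoints.

Existing guarantees for local continuous methods concern other settings. Montanari (2016) and Mei et al. (2017) bound the local optima of low-rank semidefinite programs, and Yau et al. (2023) solve a semidefinite program by message passing. Each then needs to round vectors. Apte et al. (2026) assume regularity and large girth, while Jekel et al. (2024) treat random binary couplings. To our knowledge, no worst-case bound below $1/k$ was known for descent on the simplex relaxation with $k\ge3$.

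**Our approach.** We keep the expected energy, add a convex regularizer to each probability vector, and lower its weight in stages. Each stage descends to an approximate second-order stationary point. In the analysis, an optimal $q$-coloring supplies a random multiplicative perturbation along which the energy has negative curvature. At a stationary point the regularizer must offset this curvature. It therefore accounts for a definite share of the objective, and lowering its weight makes definite progress.

Testing a Hessian along random directions built from an optimum is standard for low-rank programs (Mei et al., 2017). Our perturbation is also related to Brownian rounding (Abbasi-Zadeh et al., 2020) and to the potential method of Jekel et al. (2024). The main new ingredient is a regularizer that gives the sharp rate for all $q$ at once. Its analysis adapts the variational bound on reaction–diffusion front speeds of Benguria & Depassier (1996).

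**Contributions.**

- We prove that one regularizer and one schedule give the asymptotically optimal guarantee for every $3\le q\le k$, whichever descent method is used within a stage (Theorem 4.1 and Proposition 4.3).
- We obtain the Frieze–Jerrum ratio and the Karger–Motwani–Sudan exponent without solving or rounding a semidefinite program. We also sharpen the asymptotic ratios of Nakajima and Živný (Corollary 4.2).
- We show that LEMON's own quadratic attractor gains asymptotically at least half of the optimal advantage for max-$k$-cut, once its slope is annealed through negative values (Theorem 4.4).
- We give a deterministic polynomial-time implementation (Section 5).

## 2 MULTI-STATE OPTIMIZATION

**Potts energy.** Let $G=([n],E)$ be a graph without loops or isolated vertices, with positive weights $w_{ij}$ that sum to one. Put $\pi_i=\frac12\sum_j w_{ij}$, so that $\sum_i\pi_i=1$. For an assignment $\boldsymbol s$ and an integer $q$, define

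$$\mathcal E(\boldsymbol s)=\sum_{\{i,j\}\in E}w_{ij}\,\mathbb 1\{s_i=s_j\},\qquad \mathrm{OPT}_q=\min_{\boldsymbol s\in[q]^n}\mathcal E(\boldsymbol s).$$

The cut value of $\boldsymbol s$ is $1-\mathcal E(\boldsymbol s)$, and $G$ is $q$-colorable exactly when $\mathrm{OPT}_q=0$.

**General formulation.** We seek $\boldsymbol s\in[k]^n$ and compare its energy with $\mathrm{OPT}_q$, where $3\le q\le k$. Max-$k$-cut is the case $q=k$. Approximate coloring is the case of fixed $q$, large $k$, and $\mathrm{OPT}_q=0$. Throughout,

$$N=nk,\qquad L=\ln k,\qquad \varepsilon=L^{-1/3},\qquad \theta=L^{-2},\qquad M=\varepsilon^{-2}.$$

All implicit constants are absolute. Except in Propositions 4.3 and 4.5, we assume that $k$ exceeds a sufficiently large absolute constant.

## 3 CONTINUOUS RELAXATION

**Simplex representation.** Each vertex carries a probability vector $p_i$ on $[k]$, called its block. Let $\mathbb Q$ be the product of these $n$ simplices, and let $\bar p$ be the point whose blocks all equal $\mathbf 1/k$. Drawing labels independently from the blocks gives the expected energy

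$$\mathcal E(p)=\sum_{\{i,j\}\in E}w_{ij}\langle p_i,p_j\rangle .$$

We write $\mathcal E_i(p)=\sum_jw_{ij}\langle p_i,p_j\rangle$ for the part incident to $i$. Thus $\sum_i\mathcal E_i=2\mathcal E$ and $\mathcal E(\bar p)=1/k$.

**Regularizer.** A positive block function $\alpha$ and a weight $\lambda>0$ define the Hamiltonian

$$\mathcal H_\lambda(p)=\mathcal E(p)+\lambda\mathcal R(p),\qquad \mathcal R(p)=\sum_i\pi_i\,\alpha(p_i).$$

For a probability vector $x$, ASPEN uses

$$F_x(y)=\sum_{a=1}^k\frac{x_a\,y}{x_a+y},\qquad I(x)=\varepsilon\int_0^\infty\big(1-F_x(y)^\varepsilon\big)\,y^{\varepsilon-1}\,dy,\qquad \alpha(x)=\Big(\frac{2I(x)}{\varepsilon\theta^2}\Big)^{M}.\tag{1}$$

The number $F_x(y)$ is a smoothed version of the total mass on coordinates smaller than $y$. It is concave in $x$, so $\alpha$ is convex and penalizes concentration.

**Local optimality.** We measure stationarity in softmax coordinates. For $z\in\mathbb R^N$, let

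$$(p\oplus z)_{ia}=\frac{p_{ia}e^{z_{ia}}}{\sum_bp_{ib}e^{z_{ib}}}.$$

**Definition 3.1** (Stable point). A point $p\in\mathbb Q$ is *stable* for $\mathcal H_\lambda$ if $\Phi(z)=\ln\mathcal H_\lambda(p\oplus z)$ satisfies

$$\|\nabla\Phi(0)\|_2\le N^{-4},\qquad \nabla^2\Phi(0)\succeq-N^{-4}\,\mathrm{Id}.$$

Every local minimum of $\mathcal H_\lambda$ on $\mathbb Q$ is stable.

**Definition 3.2** (Annealing run). Given $\lambda_0\ge\lambda_{\rm end}>0$, put $\lambda_j=(1-\varepsilon)^j\lambda_0$, and let $J$ be the last index with $\lambda_J\ge\lambda_{\rm end}$. A *run from $\lambda_0$ to $\lambda_{\rm end}$* is a sequence $p^{(-1)}=\bar p,\ p^{(0)},\dots,p^{(J)}$ such that, for $0\le j\le J$, the point $p^{(j)}$ is stable for $\mathcal H_{\lambda_j}$ and

$$\mathcal H_{\lambda_j}(p^{(j)})\le\mathcal H_{\lambda_j}(p^{(j-1)}).$$

A stage may end at any such point, including the worst one.

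## 4 OPTIMAL APPROXIMATION

Landscape equivalence alone permits very poor outcomes. On the complete bipartite graph $K_{k,k}$, use every label once on each side. This assignment has energy $1/k$ and no improving flip, so it is a local minimum of every landscape-equivalent Hamiltonian. The following theorem shows that annealing (1) avoids such outcomes on every graph.

**Theorem 4.1** (Annealed descent). *There is an absolute constant $C$ such that the following holds for the regularizer (1). For every weighted graph, every run from $\lambda_0=k^{1/\varepsilon-3}$ to $\lambda_{\rm end}=1$, and every integer $3\le q\le k$,*

$$\mathcal E(p^{(J)})\le k^{-1-\frac{2-C\varepsilon}{q-2}}+\frac{16}{\ln k}\,\mathrm{OPT}_q .\tag{2}$$

*The run has $O((\ln k)^{5/3})$ stages.*

To see where the exponent comes from, put $\gamma=1/(q-1)$. A proper $q$-coloring yields Gaussian noise with correlation $-\gamma$ across every edge. Applied multiplicatively to the probabilities, this noise lowers the energy at relative rate $\gamma$. It also concentrates each block, raising the logarithm of a typical label's probability at speed $1/2$. Redistributing mass from the largest coordinate at rate $c$ costs $2c$ in the energy rate, but slows the concentration to $(1-\sqrt{2c})^2/2$. The logarithm has a distance $\ln k$ to travel, so the choice $c=\gamma^2/2$ gains the exponent

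$$\frac{\gamma-\gamma^2}{(1-\gamma)^2/2}=\frac2{q-2}.$$

The algorithm cannot run this process, since it does not know the coloring. Appendix A proves that every annealing run nevertheless keeps pace with it.

**Cuts and colorings.** Since $\mathcal E$ is affine in each block, $p^{(J)}$ decodes to an assignment $\boldsymbol s$ with $\mathcal E(\boldsymbol s)\le\mathcal E(p^{(J)})$ (Section 5).

**Corollary 4.2.** *For every $3\le q\le k$, the cut value of the decoded assignment is at least*

$$\Big(1-k^{-1-\frac{2-C\varepsilon}{q-2}}\Big)\,(1-\mathrm{OPT}_q).$$

*In particular, ASPEN approximates max-$k$-cut within $1-\frac1k+(2-o(1))\frac{\ln k}{k^2}$.*

For fixed $q$, this improves the ratio $1-o(1/k)$ quoted in Section 1 to $1-k^{-q/(q-2)+o(1)}$. For $q\gg\ln k$, it removes the term $O(1/q^2)$, which outweighs the gain once $k\gg q\ln q$. We expect that a finer analysis of semidefinite rounding would give the same bounds. The main point is that descent on $\mathbb Q$ reaches them.

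On a 3-colorable graph, only a fraction $k^{-3+o(1)}$ of the weight stays monochromatic. For fixed $q$ and an unweighted $q$-colorable graph of maximum degree $\Delta$, some $k=\Delta^{1-2/q+o(1)}$ gives $\mathcal E(\boldsymbol s)\le1/\Delta$. At most $n/2$ edges are then monochromatic. Deleting one endpoint of each and repeating on the deleted vertices with fresh labels gives a proper coloring with $O(k\log n)$ colors. This is the exponent of Karger et al. (1998).

**Sharpness.** The constant $2$ in (2) is the limit for all efficient algorithms. The next statement is a direct consequence of known tools (Khot et al., 2007; Dinur et al., 2009), which we assemble in Appendix D.

**Proposition 4.3.** *Assume the Unique Games Conjecture. For all integers $3\le q\le k$ and every $\eta>0$, it is NP-hard to distinguish weighted graphs with $\mathrm{OPT}_q\le\eta$ from those with $\mathrm{OPT}_k\ge k^{-1-2/(q-2)}-\eta$.*

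**The quadratic attractor.** LEMON uses the block term $\eta(1-\|p_i\|_2^2)$ with $\eta>0$. Up to an additive constant, the choice $\alpha(x)=\|x\|_2^2$ gives the same term with the negative coefficient $\eta_i=-\lambda\pi_i$. For this choice, every local minimum satisfies

$$\mathcal E_i(p)\le 2\pi_i/k+N^{-4}\qquad(i\in[n]).\tag{3}$$

Indeed, if (3) fails at $i$, moving $p_i$ toward $\mathbf 1/k$ lowers $\mathcal E$ and does not raise $\mathcal R$.

**Theorem 4.4** (Quadratic attractor). *Let $\alpha(x)=\|x\|_2^2$. Every run from $\lambda_0=1/k$ to $\lambda_{\rm end}=L^5/k^2$ whose points satisfy (3) has*

$$\mathcal E(p^{(J)})\le\frac1k-(1-O(\varepsilon))\frac{\ln k}{k^2}+\frac2{\ln k}\,\mathrm{OPT}_k .$$

For small $k$, a single descent already beats random labeling.

**Proposition 4.5.** *Let $k\ge3$, $\alpha(x)=\|x\|_2^2$, and $\lambda=1/(4k)$. Every local minimum $p$ of $\mathcal H_\lambda$ with $\mathcal H_\lambda(p)\le\mathcal H_\lambda(\bar p)$ has*

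$$\mathcal E(p)\le\frac1k-\frac3{32k^3}+\frac{\mathrm{OPT}_k}{8k^2}.$$

Both results are proved in Appendix B.

## 5 OPTIMIZATION AND CERTIFICATION

**Search.** Within a stage, ASPEN works in softmax coordinates. It takes a gradient step on $\ln\mathcal H_\lambda$ when the gradient is large, and a step along a direction of negative curvature otherwise. The stage ends at a stable point.

**Proposition 5.1.** *Runs satisfying the hypotheses of Theorem 4.1 or Theorem 4.4 can be computed deterministically in time polynomial in $k$ and the size of the graph.*

The proof is in Appendix C. The smoothness bounds established there also allow the curvature steps to be replaced by the random perturbations of Jin et al. (2017), which gives a randomized method that never forms a Hessian.

**Decoding.** Visit the vertices in any order. Replace the current block $p_i$ by the unit vector of a label $a$ that minimizes $\sum_jw_{ij}p_{ja}$. No replacement increases $\mathcal E$, so the resulting assignment inherits the bounds of Section 4.

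**Corrections.** Improving flips can then be applied as in LEMON. They preserve the bounds and, on an unweighted graph, stop after at most $|E|$ moves. The output then carries both a one-flip certificate and the guarantee (2).

## 6 CONCLUSION

Annealed descent on one probability vector per vertex is an asymptotically optimal approximation algorithm for the Potts energy. The same run covers the whole range from 3-colorable graphs to max-$k$-cut. The advantage is gained while the regularizer is convex, before a landscape-equivalent attractor would be switched on.

The sharp result is asymptotic in $k$, and our unoptimized constants require $k$ to be very large. For small $k$ we prove only Proposition 4.5. The guarantees require stages that reach stable points, and we do not show that projected ADAM does so.

# Appendix

Appendix A proves the main theorem, and Appendix B treats the quadratic attractor. Appendices C and D contain the running-time analysis and the hardness reduction.

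## A LANDSCAPE PROOFS

Derivatives at a point are taken within the face that contains it in its relative interior. The symbol $\circ$ denotes the entrywise product, and $x_{\max}=\max_ax_a$.

### A.1 SIZE AND SMOOTHNESS OF THE REGULARIZER

For a block $x$ and $y=e^u$, abbreviate

$$F=F_x(y),\qquad K=1-F=\sum_a\frac{x_a^2}{x_a+y},\qquad \psi=1-F^\varepsilon .$$

Then

$$I(x)=\varepsilon\int_{\mathbb R}e^{\varepsilon u}\psi\,du,\qquad \varepsilon K\le\psi\le K\le\min(1,e^{-u}).\tag{4}$$

**Lemma A.1.** *The regularizer (1) has the following properties.*

(a) *$I(x)\ge\varepsilon x_{\max}^2/2$. Hence $\alpha(x)\ge k^{-2M}$ always, and $\alpha(x)\ge1$ when $x_{\max}>\theta$.*

(b) *$\alpha(\mathbf 1/k)\le k^{1-1/\varepsilon}$.*

(c) *Regard $\psi$ at the block $x\oplus z$ as a function of $(z,u)$. Its derivatives of order at most three, along directions of sup norm at most one, are $O(\psi)$.*

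*Proof.* (a) For $y\le x_{\max}$ we have $K\ge x_{\max}/2$. By (4), $I\ge\varepsilon x_{\max}^{1+\varepsilon}/2\ge\varepsilon x_{\max}^2/2$. Also $x_{\max}\ge1/k$.

(b) At the uniform vector, $K=1/(1+ky)\le\min(1,1/(ky))$. Thus $I\le k^{-\varepsilon}/(1-\varepsilon)\le2k^{-\varepsilon}$, and

$$\alpha(\mathbf 1/k)\le\big(4/(\varepsilon\theta^2)\big)^Mk^{-1/\varepsilon}.$$

The logarithm of the first factor is $O(L^{2/3}\ln L)$, which is at most $L$ for large $k$.

(c) The logarithm of each nonzero summand of $F$ or $K$ is built from affine and log-sum-exp functions. Derivatives of log-sum-exp are cumulants of bounded variables, so these logarithms have bounded derivatives of orders one to three. Since $F+K=1$, each such derivative of $F$ is $O(\min(F,K))=O(FK)$. By the chain rule, each such derivative of $F^\varepsilon$ is $O(\varepsilon F^\varepsilon K)$, which is $O(\psi)$ by (4). □

Part (c) and (4) justify the differentiations under the integral below. They also show that the boundary terms vanish in each integration by parts.

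### A.2 THE INEQUALITY SATISFIED BY STABLE POINTS

In this subsection, $\alpha$ is either (1) or $\|x\|_2^2$. Fix $p\in\mathbb Q$, an integer $3\le q\le k$, and $c\in[0,1/8]$. Put $\gamma=1/(q-1)\le1/2$.

Take a $q$-coloring of energy $\mathrm{OPT}_q$, and represent its colors by the unit vectors of a regular simplex. Let $\nu_i$ be the vector of vertex $i$. Then $\langle\nu_i,\nu_j\rangle$ equals $1$ on monochromatic edges and $-\gamma$ on all other edges. With independent standard Gaussian vectors $g_1,\dots,g_k$, set $\xi_{ia}=\langle\nu_i,g_a\rangle$. Thus

$$\mathbb E\,\xi_{ia}\xi_{jb}=\langle\nu_i,\nu_j\rangle\,\mathbb 1\{a=b\}.$$

Call $i$ *active* if $\max_ap_{ia}\le\theta$, and let $U$ be the set of active vertices. For $i\in U$, let $\Pi_i$ be the orthogonal projection of $\mathbb R^k$ onto the span of $p_i$ and $p_i\circ\nabla\alpha(p_i)$. Define

$$\ell_{ia}=(\Pi_i)_{aa},\qquad h_i=p_i\circ\ell_i,\qquad \mu_i=\sum_ah_{ia}.$$

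We have $0\le\ell_{ia}\le1$ and $\sum_a\ell_{ia}\le2$, so $\mu_i\le2\theta$. Let $a_i$ index a largest coordinate of $p_i$. The random direction $v$ and the drift $b$ are

$$z_i=(\mathrm{Id}-\Pi_i)\xi_i,\qquad v_i=p_i\circ z_i,\qquad b_i=2\gamma(\mu_ip_i-h_i)+c(p_i-\boldsymbol e_{a_i}).$$

For $i\notin U$, all three vectors are zero. By construction,

$$\sum_av_{ia}=0,\qquad \langle\nabla\alpha(p_i),v_i\rangle=0,\qquad \mathbb E\langle r,v_i\rangle^2\le\sum_ar_a^2p_{ia}^2\quad(r\in\mathbb R^k).\tag{5}$$

For a smooth function $\varphi$, write

$$\mathcal L\varphi=\tfrac12\mathbb E\,\nabla^2\varphi(p)[v,v]+\langle\nabla\varphi(p),b\rangle .$$

**Lemma A.2.** *If $p$ is stable for $\mathcal H_\lambda$, then*

$$\big(\gamma(1-8\theta)-2c\big)\mathcal E(p)\le\lambda\sum_{i\in U}\pi_i\,\mathcal L\alpha(p_i)+\gamma\sum_{i\notin U}\mathcal E_i(p)+2\theta\,\mathrm{OPT}_q+k^{-2}\mathcal H_\lambda(p).$$

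*Proof.* We first bound $\mathcal L\mathcal H_\lambda$ from below. Let $\tilde H=\mathcal H_\lambda(p\oplus\cdot)=e^\Phi$. Stability gives

$$\|\nabla\tilde H(0)\|_2\le N^{-4}\mathcal H_\lambda(p),\qquad \nabla^2\tilde H(0)\succeq-N^{-4}\mathcal H_\lambda(p)\,\mathrm{Id}.$$

For any $d\in\mathbb R^N$, the curve $t\mapsto p\oplus td$ has initial velocity $p_i\circ d_i-\langle p_i,d_i\rangle p_i$ in block $i$. This velocity is $b$ if we take $d_i=-2\gamma\ell_i-c\,\boldsymbol e_{a_i}/p_{ia_i}$ on $U$ and $d_i=0$ elsewhere. Since $\langle p_i,z_i\rangle=0$, the curve $p\oplus tz$ has initial velocity $v$, and its initial acceleration equals the initial velocity of $p\oplus t(z\circ z)$. Therefore

$$\mathcal L\mathcal H_\lambda=\tfrac12\mathbb E\,\nabla^2\tilde H(0)[z,z]+\big\langle\nabla\tilde H(0),\,d-\tfrac12\mathbb E\,z\circ z\big\rangle .$$

We have $\mathbb Ez_{ia}^2\le1$, and each entry of $d-\frac12\mathbb E\,z\circ z$ has absolute value at most $3/2+k/8\le k$. Hence

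$$\mathcal L\mathcal H_\lambda\ge-N^{-4}\big(N/2+k\sqrt N\big)\mathcal H_\lambda(p)\ge-k^{-2}\mathcal H_\lambda(p).\tag{6}$$

Next we bound $\mathcal L\mathcal E$ from above. For $i,j\in U$, put

$$t_{ija}=\big\langle(\mathrm{Id}-\Pi_i)\boldsymbol e_a,(\mathrm{Id}-\Pi_j)\boldsymbol e_a\big\rangle,\qquad T_{ij}=\sum_ap_{ia}p_{ja}t_{ija}.$$

Put $T_{ij}=0$ if either endpoint is inactive. Since $\|\Pi_i\boldsymbol e_a\|_2^2=\ell_{ia}$,

$$1\ge t_{ija}\ge1-\ell_{ia}-\ell_{ja}-\sqrt{\ell_{ia}\ell_{ja}}\ge1-2\ell_{ia}-2\ell_{ja}.$$

It follows that $T_{ij}\le\theta$. With $\nabla_i\mathcal E=\sum_jw_{ij}p_j\ge0$, it also follows that

$$\sum_{\{i,j\}\in E}w_{ij}T_{ij}\ge\mathcal E-\sum_{i\notin U}\mathcal E_i-2\sum_{i\in U}\langle\nabla_i\mathcal E,h_i\rangle .$$

The edges with $\langle\nu_i,\nu_j\rangle\ne-\gamma$ have total weight $\mathrm{OPT}_q$. Thus

$$\begin{aligned}\tfrac12\mathbb E\,\nabla^2\mathcal E[v,v]&=\sum_{\{i,j\}\in E}w_{ij}\langle\nu_i,\nu_j\rangle T_{ij}\\&\le-\gamma\mathcal E+\gamma\sum_{i\notin U}\mathcal E_i+2\gamma\sum_{i\in U}\langle\nabla_i\mathcal E,h_i\rangle+2\theta\,\mathrm{OPT}_q .\end{aligned}$$

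Using $\langle\nabla_i\mathcal E,p_i\rangle=\mathcal E_i$ and $\mu_i\le2\theta$, the drift contributes

$$\langle\nabla\mathcal E,b\rangle\le(8\gamma\theta+2c)\,\mathcal E-2\gamma\sum_{i\in U}\langle\nabla_i\mathcal E,h_i\rangle .$$

The terms containing $h_i$ cancel when these two bounds are added. Substituting the sum into (6), with $\mathcal L\mathcal H_\lambda=\mathcal L\mathcal E+\lambda\mathcal L\mathcal R$, proves the lemma. □

### A.3 GROWTH OF THE REGULARIZER

**Lemma A.3.** *For the regularizer (1) and $c=\gamma^2/2$, every active block $x=p_i$ satisfies*

$$\mathcal L\alpha(x)\le\Big(\frac{(1-\gamma)^2}{2\varepsilon}+3\Big)\alpha(x).$$

*Proof.* We drop the index $i$. By (5), $\langle\nabla I,v\rangle=0$, so $\mathcal L\alpha/\alpha=M\,\mathcal LI/I$. It suffices to prove

$$\mathcal LI\le\varepsilon\big(\tfrac12(1-\gamma)^2+3\varepsilon\big)I.\tag{7}$$

*Step 1: a differential inequality for $F$.* Let $f(t)=ty/(t+y)$, so that $F=\sum_af(x_a)$. Primes denote derivatives in $t$, and dots denote derivatives in $u=\ln y$. Direct computation gives

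$$f'(t)=\frac{y^2}{(t+y)^2},\qquad tf'=f-\dot f,\qquad t^2f''=\ddot f-\dot f\le0 .$$

Since $F\ge y/(x_{\max}+y)$ and $1-f'(t)\le2t/(t+y)$, we also have

$$f'(x_{\max})\le F^2,\qquad x_af'(x_a)\le f(x_a)\le f(x_{\max})\le\theta F,\qquad \sum_ax_a\big(1-f'(x_a)\big)\le2K.\tag{8}$$

There are three contributions to $\mathcal LF$. Because $\mathbb Ev_a^2\le x_a^2$, the second-order term is at least $\frac12(\ddot F-\dot F)$. The drift away from the largest coordinate contributes

$$c\big(F-\dot F-f'(x_{\max})\big)\ge c\,(FK-\dot F).$$

The remaining contribution is $2\gamma D$, where $D=\sum_a(\mu x_a-h_a)f'(x_a)$. By (8), $D\ge-\sum_a\ell_ax_af'(x_a)\ge-2\theta F$. The entries of $\mu x-h$ sum to zero, so also

$$D=\sum_a(h_a-\mu x_a)\big(1-f'(x_a)\big)\ge-4\theta K.$$

Since $\min(F,K)\le2FK$ and $2\gamma\le1$, we get $2\gamma D\ge-8\theta FK$. Altogether,

$$\mathcal LF\ge\tfrac12\ddot F-\big(\tfrac12+c\big)\dot F+(c-8\theta)FK.\tag{9}$$

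As $K=1-F$, this is an inequality of Fisher–KPP type.

We also need a variance bound. Apply (5) with $r_a=f'(x_a)$ and with $r_a=f'(x_a)-1$, which give the same value of $\langle r,v\rangle$. By (8) and $\max(F^2,K)\ge1/4$,

$$\mathbb E\langle\nabla F,v\rangle^2\le\min(\theta F^2,\,2\theta K)\le8\theta F^2K.\tag{10}$$

*Step 2: integration.* The chain rule gives

$$\mathcal L\psi=-\varepsilon F^{\varepsilon-1}\mathcal LF+\tfrac12\varepsilon(1-\varepsilon)F^{\varepsilon-2}\,\mathbb E\langle\nabla F,v\rangle^2,$$

$$\dot\psi=-\varepsilon F^{\varepsilon-1}\dot F,\qquad \ddot\psi=-\varepsilon F^{\varepsilon-1}\ddot F+\varepsilon(1-\varepsilon)F^{\varepsilon-2}\dot F^2 .$$

Insert (9) and (10), and use $\varepsilon F^\varepsilon K\le\psi$ on the terms containing $\theta$. The result is

$$\mathcal L\psi\le\tfrac12\ddot\psi-\big(\tfrac12+c\big)\dot\psi+12\theta\psi-W,\qquad W=\tfrac12\varepsilon(1-\varepsilon)F^{\varepsilon-2}\dot F^2+c\,\varepsilon F^\varepsilon K .$$

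Multiplying by $\varepsilon e^{\varepsilon u}$ and integrating by parts yields

$$\mathcal LI\le\Big(\tfrac12\varepsilon^2+\big(\tfrac12+c\big)\varepsilon+12\theta\Big)I-\varepsilon\int e^{\varepsilon u}W\,du.\tag{11}$$

*Step 3: the front-speed bound.* We claim that

$$\varepsilon\int e^{\varepsilon u}W\,du\ge\varepsilon(\gamma-2\varepsilon)I.\tag{12}$$

If $\gamma<\varepsilon$, this follows from $W\ge0$. Otherwise put $c_0=(\gamma-\varepsilon)^2/2$ and $\sigma=(\gamma-\varepsilon)\sqrt{1-\varepsilon}$. Then $c-c_0=\gamma\varepsilon-\varepsilon^2/2\ge\sigma\varepsilon$. Define

$$\Xi=\int_F^1\varepsilon s^{\varepsilon-1}\sqrt{1-s}\,ds,\qquad\text{so that}\qquad 0\le\Xi\le\psi,\quad -\dot\Xi=\varepsilon F^{\varepsilon-1}\sqrt K\,\dot F.$$

Apply the arithmetic–geometric mean inequality to the first term of $W$ and to $c_0\varepsilon F^\varepsilon K$. This gives

$$W\ge-\sigma\dot\Xi+\sigma\varepsilon^2F^\varepsilon K .$$

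After an integration by parts,

$$\int e^{\varepsilon u}W\,du\ge\sigma\varepsilon\int e^{\varepsilon u}\big(\Xi+\varepsilon F^\varepsilon K\big)\,du .$$

The inequality $1-\sqrt{1-s}\le s$ shows that $\psi-\Xi\le\varepsilon K$. Moreover, $K=K\psi+KF^\varepsilon\le\psi+F^\varepsilon K$. Hence $\Xi+\varepsilon F^\varepsilon K\ge(1-\varepsilon)\psi$, and the left side of (12) is at least $\varepsilon\sigma(1-\varepsilon)I$. Finally,

$$\sigma(1-\varepsilon)\ge(\gamma-\varepsilon)\big(1-\tfrac32\varepsilon\big)\ge\gamma-2\varepsilon,$$

because $\gamma\le1/2$. This proves (12).

Now combine (11) and (12). Since $\frac12+c-\gamma=\frac12(1-\gamma)^2$, and $12\theta\le\varepsilon^2/2$ for large $k$, we obtain (7). □

### A.4 ANNEALING

Let $\Lambda=\ln(\lambda_0/\lambda_{\rm end})$. The inequalities $\varepsilon\le-\ln(1-\varepsilon)\le\varepsilon/(1-\varepsilon)$ give

$$(1-\varepsilon)\Lambda-\varepsilon\le\varepsilon J\le\Lambda.\tag{13}$$

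**Lemma A.4.** *Let $A\ge k^{-2}$ and $B>0$. Suppose that, for $0\le j\le J$, the point $p^{(j)}$ of a run satisfies*

$$A\,\mathcal E\le B\lambda_j\mathcal R+2\theta\,\mathrm{OPT}_q+k^{-2}\mathcal H_{\lambda_j}.\tag{14}$$

*Then, with $\kappa=(A-k^{-2})/(A+B)$,*

$$\mathcal E(p^{(J)})\le e^{-\kappa\varepsilon J}\,\mathcal H_{\lambda_0}(\bar p)+\frac{2\theta\Lambda}{B}\,\mathrm{OPT}_q .$$

*Proof.* Write $H_j=\mathcal H_{\lambda_j}(p^{(j)})$ and $\beta=2\theta\,\mathrm{OPT}_q/B$. Adding $A\lambda_j\mathcal R$ to both sides of (14) shows that $\lambda_j\mathcal R(p^{(j)})\ge\kappa H_j-\beta$. Therefore

$$H_{j+1}\le\mathcal H_{\lambda_{j+1}}(p^{(j)})=H_j-\varepsilon\lambda_j\mathcal R(p^{(j)})\le(1-\varepsilon\kappa)H_j+\varepsilon\beta .$$

Iterate this inequality, and use $H_0\le\mathcal H_{\lambda_0}(\bar p)$, $\mathcal E(p^{(J)})\le H_J$, and (13). □

*Proof of **Theorem 4.1**.* Apply Lemma A.2 at $p^{(j)}$ with $c=\gamma^2/2$. We have $\mathcal E_i\le2\pi_i$, and every inactive block has $\alpha(p_i)\ge1$ by Lemma A.1(a). Since $\lambda_j\ge1$,

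$$\gamma\sum_{i\notin U}\mathcal E_i\le\sum_{i\notin U}\pi_i\le\lambda_j\mathcal R .$$

Together with Lemma A.3, this gives (14) with

$$A=\gamma(1-\gamma-8\theta),\qquad B=\frac{(1-\gamma)^2}{2\varepsilon}+4 .$$

Because $1/k\le\gamma\le1/2$, the following estimates are uniform in $q$:

$$A-k^{-2}=\gamma(1-\gamma)(1-O(\varepsilon)),\qquad A+B=\frac{(1-\gamma)^2}{2\varepsilon}(1+O(\varepsilon)).$$

Thus $\kappa=\frac{2\varepsilon}{q-2}(1-O(\varepsilon))$. Here $\Lambda=(1/\varepsilon-3)L$, so (13) gives $J\le L/\varepsilon^2=L^{5/3}$ and

$$\kappa\varepsilon J\ge\frac{(2-O(\varepsilon))L}{q-2}.$$

By Lemma A.1(b),

$$\mathcal H_{\lambda_0}(\bar p)\le k^{-1}+k^{-2}\le k^{-1}e^{\varepsilon L/(q-2)}.$$

Finally, $B\ge1/(8\varepsilon)$ gives $2\theta\Lambda/B\le16\theta L=16/L$. Lemma A.4 now yields (2). □

*Proof of **Corollary 4.2**.* Let $\delta$ be the first term on the right of (2). For large $k$ we have $16/L\le1-\delta$, so

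$$1-\mathcal E(\boldsymbol s)\ge1-\delta-\tfrac{16}L\mathrm{OPT}_q\ge(1-\delta)(1-\mathrm{OPT}_q).$$

For $q=k$, expanding the exponential gives $\delta=1/k-(2-O(\varepsilon))L/k^2$. □

## B THE QUADRATIC ATTRACTOR

*Proof of **Theorem 4.4**.* Apply Lemma A.2 with $q=k$ and $c=0$. For an active block $x$,

$$\mathcal L\alpha(x)=\sum_a\mathbb Ev_a^2+4\gamma\langle x,\mu x-h\rangle\le(1+4\theta)\,\alpha(x).$$

An inactive block has $\alpha>\theta^2$, so $\sum_{i\notin U}\pi_i\le\mathcal R/\theta^2$. Using (3), $\mathcal R\ge1/k$, and $\gamma\le2/k$, we get

$$\gamma\sum_{i\notin U}\mathcal E_i\le\gamma\Big(\frac{2\mathcal R}{k\theta^2}+nN^{-4}\Big)\le\frac{6L^4}{k^2}\,\mathcal R\le\frac6L\,\lambda_j\mathcal R .$$

Hence (14) holds with $A=\gamma(1-8\theta)$ and $B=1+4\theta+6/L$, which gives $\kappa=(1-O(1/L))/k$.

Here $\Lambda=L-5\ln L$, so $\kappa\varepsilon J=(1-O(\varepsilon))L/k$ and $2\theta\Lambda/B\le2/L$. Also $\mathcal H_{\lambda_0}(\bar p)=k^{-1}+k^{-2}$. The claim follows from Lemma A.4 by expanding the exponential. □

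*Proof of **Proposition 4.5**.* Let $Z$ be the set of vertices whose block has a zero coordinate, and put $m=\sum_{i\in Z}\pi_i$. Take an optimal $\boldsymbol s\in[k]^n$. Set $v_i=\boldsymbol e_{s_i}-\mathbf 1/k$ for $i\notin Z$, and $v_i=0$ for $i\in Z$. The points $p+tv$ are feasible for small $t$ of either sign, so

$$0\le\tfrac12\nabla^2\mathcal H_\lambda[v,v]\le\mathrm{OPT}_k-\frac{1-2m}k+\lambda .$$

Here we used that the edges avoiding $Z$ have weight at least $1-2m$. It follows that $m\ge3/8-k\,\mathrm{OPT}_k/2$.

Every block has $\|p_i\|_2^2\ge1/k$, and blocks in $Z$ have $\|p_i\|_2^2\ge1/(k-1)\ge1/k+1/k^2$. Thus $\mathcal H_\lambda(p)\le\mathcal H_\lambda(\bar p)$ implies $\mathcal E(p)\le1/k-\lambda m/k^2$. Substituting the bound on $m$ proves the claim. □

## C IMPLEMENTATION

*Proof of **Proposition 5.1**.* In softmax coordinates, consider derivatives of order $j\le3$ along unit directions. Those of each monomial in $\mathcal E$, or in the quadratic regularizer, are bounded by a constant times the monomial. By Lemma A.1(c), those of $I$ are $O(I)$, so those of the regularizer (1) are $O(M^j\alpha)$. All terms of $\mathcal H_\lambda$ are nonnegative. Hence the first three derivatives of $\Phi=\ln\mathcal H_\lambda(p\oplus\cdot)$ are bounded everywhere by some $S=O(M^3)$.

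Put $\zeta=N^{-4}/2$. If $\|\nabla\Phi(0)\|_2>\zeta$, the step $-\nabla\Phi(0)/S$ lowers $\Phi$ by at least $\zeta^2/(2S)$. Suppose instead that a unit vector $z$ has $\nabla^2\Phi(0)[z,z]<-\zeta$, and choose its sign so that $\langle\nabla\Phi(0),z\rangle\le0$. By Taylor's theorem, the step $(\zeta/S)z$ lowers $\Phi$ by at least $\zeta^3/(3S^2)$. If neither step is available, the point is stable.

For Theorem 4.4, we also reset a block to $\mathbf 1/k$ whenever it violates (3). A reset lowers $\mathcal H_\lambda$ by more than $N^{-4}$. Since $\mathcal H_\lambda\le1$, it lowers the logarithm by at least as much.

The Hamiltonian starts below $1$ and never increases, either within a stage or when $\lambda$ is lowered. It stays at least $k^{-2M}$ in Theorem 4.1, by Lemma A.1(a), and at least $k^{-3}$ in Theorem 4.4. The total number of steps is therefore polynomial in $N$.

The factor two in $\zeta$ leaves room for inverse-polynomial errors in gradients, Hessians, and eigenvectors. Such accuracy is available in polynomial time. Indeed, $I\ge\varepsilon/(2k^2)$. By (4) and Lemma A.1(c), the integrands for $I$ and its first two derivatives are $O(\min(e^{\varepsilon u},e^{-u/2}))$, and so are their $u$-derivatives. Riemann sums with polynomially many points on $|u|=O(\varepsilon^{-1}\ln N)$ therefore suffice. □

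## D HARDNESS

Let $\gamma=1/(q-1)$. Draw $x$ uniformly from $[q]^m$, and draw each $x'_l$ independently and uniformly from $[q]\setminus\{x_l\}$. The underlying Markov operator on $[q]$ is symmetric, and its nontrivial eigenvalues equal $-\gamma$. We use two published results.

- **Dinur et al. (2009, Theorem 3.1).** For every $\eta'>0$ there are $\tau>0$ and $d$, independent of $m$, with the following property. If $g:[q]^m\to[0,1]$ has mean $\mu$ and all its degree-$d$ influences are below $\tau$, then $\mathbb E\,g(x)g(x')\ge\Pr(X\le t,\,Y\le t)-\eta'$. Here $X,Y$ are standard Gaussians with correlation $-\gamma$, and $\Pr(X\le t)=\mu$.
- **Reverse hypercontractivity (Borell, 1982).** This Gaussian probability is at least $\mu^{2/(1-\gamma)}$.

*Proof of **Proposition 4.3**.* We follow the reduction of Khot et al. (2007). A unique game consists of a biregular bipartite graph on $(V_1,V_2)$ and permutations $\phi_{uv}$ of $[m]$. A labeling satisfies the edge $uv$ if $\phi_{uv}$ maps the label of $v$ to the label of $u$. The conjecture states that, for every $\delta>0$ and suitable $m$, it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$.

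Construct a graph on $V_2\times[q]^m$. To sample an edge, choose $u\in V_1$, two independent neighbors $v,v'$ of $u$, and $(x,x')$ as above. Join $(v,x^{uv})$ to $(v',x'^{\,uv'})$, where $x^{uv}_l=x_{\phi_{uv}(l)}$. The weight of an edge is its probability.

If the game has value at least $1-\delta$, color $(v,x)$ by the coordinate of $x$ indexed by the label of $v$. An edge is properly colored whenever both sampled constraints hold, so $\mathrm{OPT}_q\le2\delta$.

Conversely, take any $k$-coloring. Let $f_{v,a}$ indicate color $a$ on $\{v\}\times[q]^m$, and put $g_{u,a}(x)=\mathbb E_{v\sim u}f_{v,a}(x^{uv})$. The energy equals

$$\mathbb E_u\sum_a\mathbb E\,g_{u,a}(x)\,g_{u,a}(x').$$

For each $u$, the means of the $g_{u,a}$ sum to one. Take $\eta'=\eta/(2k)$. If none of these $k$ functions has a degree-$d$ influence of at least $\tau$, the two cited results and convexity bound the sum over $a$ below by

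$$k^{1-2/(1-\gamma)}-\eta/2=k^{-1-2/(q-2)}-\eta/2 .$$

Suppose the energy is less than $k^{-1-2/(q-2)}-\eta$. Then, for at least a fraction $\eta/2$ of the vertices $u$, some $g_{u,a}$ has a coordinate $l$ of influence at least $\tau$. Label $u$ by $l$. Influences are convex and at most one. Hence, for at least a fraction $\tau/2$ of the neighbors $v$, coordinate $\phi_{uv}^{-1}(l)$ has degree-$d$ influence at least $\tau/2$ on $f_{v,a}$.

The degree-$d$ influences of each $f_{v,a}$ sum to at most $d$, so each $v$ has at most $2kd/\tau$ such coordinates over all colors. Labeling $v$ by a random one satisfies at least a fraction $\eta\tau^2/(8kd)$ of the constraints in expectation. This exceeds $\delta$ when $\delta$ is small enough.

Finally, any loops are monochromatic under every coloring. If their weight exceeds $2\delta$, the game cannot have value at least $1-\delta$ and is rejected. Otherwise we delete them and renormalize, which changes all energies by $O(\delta)$. Since $\eta$ is arbitrary and $\delta$ can be taken arbitrarily small, the proposition follows. □
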